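# Uncomputable Limits of Dikin's Affine Scaling Algorithm with Line Search for Box-Constrained Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that Dikin's affine scaling algorithm with a capped line search converges linearly on bounded box-constrained quadratic programs with a nondegenerate Hessian. We show that this result cannot be made effective. For every rational radius $\beta\in(0,1)$ and every rational stepsize cap $\bar t\ge2$, we construct a quadratic form on a unit cube on which the algorithm, run in exact arithmetic, simulates a universal counter machine. The Hessian is nondegenerate and has real algebraic entries. On this one problem, the limit point and the limit value cannot be computed from a rational starting point, even to within $1/3$. The index at which linear convergence sets in has no computable bound. Caps $\bar t<2$, including the short-step method, are not covered.

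**Key words.** Nonconvex quadratic minimization, affine-scaling algorithm, linear convergence, counter machine, undecidability.

## 1 Introduction

We consider the box-constrained quadratic program (QP)

$$\min\ f(x)\doteq\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad 0\le x\le u,\tag{1}$$

with $Q\in\Re^{n\times n}$ symmetric. The affine-scaling (AS) algorithm of Dikin [7], in the form studied by Tseng [13], has a radius $\beta\in(0,1)$ and a stepsize cap $\bar t\in[1,\infty)$. From an interior point $x^0$ it computes

$$x^{k+1}\doteq x^k+t_kd^k.\tag{2}$$

Here $d^k$ is a global solution of

$$\min\ f(x^k+d)\quad\text{subject to}\quad\|(S^k)^{-1}d\|\le\beta,\tag{3}$$

$S^k$ is diagonal with entries $s^k_j\doteq\min\{x_j^k,u_j-x_j^k\}$, and $t_k$ minimizes $f(x^k+td^k)$ over

$$1\le t\le\min\Big\{\bar t,\ \beta\min_{d^k_j>0}\frac{u_j-x^k_j}{d^k_j},\ \beta\min_{d^k_j<0}\frac{x^k_j}{-d^k_j}\Big\}.\tag{4}$$

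Call $Q$ *nondegenerate* if all its principal submatrices are nonsingular. For finite $u$ and indefinite $Q$, Theorems 1 and 2 of [13] give the following.

**(T1)** The values $f(x^k)$ decrease to a limit $f^\infty$, and there are $\bar k$ and $\rho<1$ with $f(x^{k+1})-f^\infty\le\rho\,(f(x^k)-f^\infty)$ for all $k\ge\bar k$.

**(T2)** If $Q$ is nondegenerate (or, more generally, rank dominant), then $x^k$ converges linearly to a Karush–Kuhn–Tucker (KKT) point $x^\infty$.

The proof of (T1) yields a ratio $\rho$ that is independent of $x^0$, but it gives no estimate of $\bar k$. One would like such an estimate, since it would turn (T1) into an iteration bound.

Much is known about when the AS algorithm converges. For linear programs, the long-step method reaches an optimal solution if $\beta\le2/3$ [15]. With longer steps it can behave chaotically [5] or fail on degenerate problems [10]. Convex QP with $\bar t=1$ is treated in [12], and nonconvex QP under nondegeneracy assumptions in [4, 16]. The negative result closest to ours is the example of Tseng and Ye [14], in which the limit is not a local minimum. None of these works addresses whether the limit can be computed. Predicting the simplex method is PSPACE-complete [8]. Undecidability is known for piecewise constant flows [2], the Skorokhod problem [9] and continuous-time replicator dynamics [1]. Those constructions can prescribe a vector field or a nonsymmetric matrix. Here we can prescribe only a symmetric matrix, and the iteration descends at a linear rate.

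We show that no computable estimate of $\bar k$ exists when $\bar t\ge2$, even under the hypotheses of (T2). For all rational $\beta\in(0,1)$ and $\bar t\ge2$, we construct one instance of (1), with $c=0$, $u=\mathbf 1$ and $Q$ nondegenerate and algebraic, for which it is undecidable whether the iterates from a rational $x^0$ converge to the origin; see Theorem 1 and Corollary 1. The radius may be arbitrarily small, and the values $\beta=.95$, $\bar t=10$ implemented in [13] are included.

The idea is as follows. When $\bar t\ge2$, the relative difference of two stiffly coupled variables can change sign at each iteration while keeping nearly the same size. The logarithm of that size serves as a register. When a register runs empty, the oscillation becomes large enough to push a slow gradient system from one local minimum to another, and this system serves as the finite control. That such an oscillation exerts a force on slower variables is known for gradient descent as self-stabilization [6]. Simulating counters by piecewise linear motion follows [2, 9], and using one variable for each state and each transition is as in [3].

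Throughout, $\mathbf 1$ is the vector of ones, $e_j$ is a coordinate vector, $\|\cdot\|$ is the 2-norm, and $\doteq$ introduces a definition. We fix rational $\beta\in(0,1)$ and $\bar t\ge2$, and write $t$ for $\bar t$. For a single iteration we drop $k$ and write $x^+$ for the next iterate, $\hat x\doteq x+d$ and $w_j\doteq d_j/x_j$.

## 2 Basic Properties

By [13, Section 2], a feasible $d$ solves (3) if and only if, for some $\lambda\ge0$,

$$\lambda d_j=-s_j^2\nabla_jf(\hat x)\ \ \forall j,\qquad \lambda I+SQS\succeq0,\qquad\lambda(\|S^{-1}d\|-\beta)=0.\tag{5}$$

If $Q$ is indefinite, then $\lambda>0$. From [13, (6)] and (4) we also have

$$f(x^+)\le f(x)-\lambda\beta^2/2,\qquad x^+\ge(1-\beta)x.\tag{6}$$

From now on $c=0$ and $u=\mathbf 1$. Let $V$ be a finite set, specified in Section 4, and let $V_*\doteq V\cup\{*\}$. The coordinates of $x$ are:

- a pair $X_j,Y_j$ for each $j\in V_*$;
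- a pair $E_l^\pm=m_l\pm a_l$ for each $l=0,1,2,3$, with $\alpha_l\doteq a_l/m_l$;
- single variables $Z_0,\dots,Z_3,Z_c,Z_*$, and enough further $Z_i$ to make $n$ a perfect square larger than $9t^2$.

Define the positive rational numbers

$$\theta\doteq\frac\beta{\sqrt n},\quad\mu\doteq\frac\theta{1-\theta},\quad\chi\doteq1-\frac2t+\theta,\quad\psi\doteq\frac{1-2\theta}\chi-1,\quad\kappa\doteq\frac\psi\mu .$$

Then $t\theta<1/3$ and $\psi\chi=2/t-3\theta>\theta$. The assumption $t\ge2$ is what guarantees $\chi>0$. Our objective will be a small perturbation of

$$f^0(x)\doteq\sum_{j\in V_*}X_jY_j+\sum_{l}(m_l^2+\kappa a_l^2)+\frac12\sum_iZ_i^2 .$$

Its Hessian $Q^0$ has eigenvalues $1,-1,\kappa$ and satisfies $Q^0\mathbf 1=\mathbf 1$.

**Lemma 1** *Suppose $0<x\le\frac12\mathbf 1$ and some positive multiple $H$ of $SQS$ is sufficiently close to $Q^0$. Then (3) has a unique solution and the stepsize equals $t$. The vector $w$ is an analytic function of $H$, equal to $-\theta\mathbf 1$ at $H=Q^0$.*

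**Proof.** The subproblem is to minimize $\frac12(\mathbf 1+w)^TH(\mathbf 1+w)$ over $\|w\|\le\beta$. For $H=Q^0$, its optimality conditions hold with $w=-\theta\mathbf 1$ and $\lambda=1/\mu>1$, so $\lambda I+H\succ0$. The derivative of $\|(\lambda I+H)^{-1}H\mathbf 1\|^2$ in $\lambda$ is negative. The implicit function theorem gives an analytic solution nearby, and positive definiteness makes it the only one.

At $H=Q^0$, the ratio bound in (4) is $\sqrt n>t$. The objective at stepsize $s$ is proportional to $(1-s\theta)^2$, which has negative derivative on $[0,t]$. Both properties persist near $Q^0$. ■

Take $f=f^0$ and perturb a small multiple of $\mathbf 1$ along an eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\sigma$. Linearizing (5) leaves $\lambda$ unchanged and gives $\delta\hat x=(1-2\theta)\delta x/(1+\mu\sigma)$. One iteration therefore multiplies the relative perturbation by

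$$\frac{1-t+t(1-2\theta)/(1+\mu\sigma)}{1-t\theta}=\begin{cases}\varrho\doteq\dfrac{1-3t\theta+2t\theta^2}{1-t\theta}\in(0,1)&\text{if }\sigma=1,\\[4pt]1&\text{if }\sigma=-1,\\-1&\text{if }\sigma=\kappa.\end{cases}\tag{7}$$

We call $\sqrt{X_jY_j}$, $m_l$ and $Z_i$ the *scales*. By (7), the scales equalize, while $X_j/Y_j$ and $|\alpha_l|$ are neutral. The computation will take place in these neutral variables.

## 3 A Program with Four Registers

By Minsky's theorem [11, Chapter 14], there is a two-counter machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts from the counter values $(\nu,0)$. An instruction of $\mathcal M$ may test one counter for zero. It then adds $\delta_1,\delta_2\in\{-1,0,1\}$ to the counters and jumps, according to the outcome. We translate $\mathcal M$ into a piecewise linear motion in $\Re^4$.

A *position* is a vector $R=(R_0,\dots,R_3)\ge0$ with exactly one zero entry. A *rule* $q$ has a velocity $v_q\in\mathbb Z^4$. It *drains* register $l$ if $v_{ql}=-1$ and *fills* it if $v_{ql}>0$. The rule moves $R$ with velocity $v_q$ until a drained register $l$ is empty, and then passes to a rule $\mathrm{next}(q,l)$.

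Between instructions, $R_3=0$, and the counter values $\nu_1,\nu_2$ are encoded by $R_i/R_0=4^{\nu_i}/2$.

- To multiply $R_i$ by an integer $\Lambda>0$, use $-e_i+e_3$ and then $-e_3+\Lambda e_i$.
- To test counter $i$, use $-e_0-e_i+e_3$. Register $i$ empties first exactly when $\nu_i=0$. Each outcome is followed by its own copy of $-e_3+e_0+e_i$, which restores $R$.

An instruction performs its test, if any, and multiplies $R_0,R_1,R_2$ by $8,\ 8\cdot4^{\delta_1},\ 8\cdot4^{\delta_2}$. Halting leads to a rule "stop" with velocity $\mathbf 1$. There are finitely many rules, their velocities have entries in $[-1,32]$, and

$$\mathrm{next}(q,l)\text{ fills register }l.\tag{8}$$

The program tolerates bounded errors. Call an execution of a rule *$K$-large* if the positive entries of its initial and final positions lie in an interval $[r,\bar r]$ with $\bar r\ge1$ and $r\ge K+2\log\bar r$.

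**Lemma 2** *For each $K$ there is an integer $A_0$ with the following property. Let $A\doteq A_0(\nu+1)$, and start from a position whose positive entries are within $1$ of those of $(2A,4^\nu A,A,0)$. After each $K$-large execution, let the positive entries be altered by at most $K$. Then every execution is $K$-large, and stop is reached if and only if $\mathcal M$ halts from $(\nu,0)$.*

**Proof.** Without errors, the three positive entries after $i$ instructions lie between $2^iA$ and $2\cdot4^\nu32^iA$. Suppose inductively that the actual entries are within a factor in $[0.9,1.1]$ of these. Tested entries ideally differ by a factor of at least 2, so the next test has the correct outcome.

For $A_0$ large, all positive entries during the next instruction lie in $[2^{i-1}A,\ 10^3\,4^\nu32^iA]$, so its executions are $K$-large. There are at most eight of them, and each is a linear map with bounded coefficients. The instruction therefore adds a relative error $O(K/(2^iA))$. For $A_0$ large, these errors and the initial one sum to less than $0.05$, which closes the induction. ■

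## 4 The Quadratic Program and Its Reduced Dynamics

For each rule $q$ and each register $l$ that it drains, introduce a *link* $(q,l)$, adjacent to $q$ and to $\mathrm{next}(q,l)$. Let $V$ consist of all rules and links. Define $\bar B\in\Re^{V_*\times4}$ by

$$\bar B_{ql}\doteq-v_{ql},\qquad\bar B_{(q,l),l}\doteq\tfrac12,\qquad\bar B_{(q,l),l'}\doteq1\ \ (l'\ne l),\qquad\bar B_{*l}\doteq0 .$$

For a large $L$ and a small $\varepsilon>0$, let

$$\begin{aligned}\mathcal U(x)\doteq{}&\frac L2\Big(\sum_{j\in V}X_j-Z_c\Big)^2+\frac{Z_c}8\sum_{\text{links }j}X_j+100\sum_{\{i,j\}}X_iX_j\\&+X_*\Big(\frac{Z_*}2-X_{\rm stop}\Big)-\frac{X_*^2}2+\frac\varepsilon2\sum_{j\in V_*}(X_j^2+Y_j^2),\end{aligned}$$

where $\{i,j\}$ ranges over the pairs of distinct nonadjacent elements of $V$. Let $U(p)$ be the value of $\mathcal U$ at $X_j=p_j$, $Y_j=1/p_j$, $Z_c=Z_*=1$. Our objective is

$$f\doteq f^0-2\eta\sum_l(B^TX)_l(m_l-Z_l)+\tfrac32\eta^2\|B^TX\|^2+\tau c_1\eta^2\,\mathcal U.\tag{9}$$

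Here $\eta>0$ is small, $\tau$ is near 1, and $B$ is near $\bar B$ with row $*$ equal to zero. The constants $c_i$ come from Lemma 3.

Up to a positive factor and the signs of the $\alpha_l$, a point $x$ is described by $(\xi,y,p)$, where

$$\frac{i\text{th scale}}{Z_c}=1+\eta\xi_i,\qquad\alpha_l^2=c_0\eta\,y_l,\qquad p_j=\sqrt{X_j/Y_j}.$$

We put $C_j\doteq1/p_j$ and $h\doteq B^Tp$.

**Lemma 3** *There are positive rational $c_0,\dots,c_4$, depending only on $\beta,t,n$, and an analytic function $\xi^*(p,y)$ such that the following holds. On any compact set of $(\xi,y,p,B,\tau)$ with $y\ge0$ and $p>0$, for $\eta$ small and $x\le\frac12\mathbf 1$, Lemma 1 applies. With $\omega\doteq\xi-\xi^*(p,y)$,*

$$\xi^+=\xi^*(p,y)+\varrho\,\omega+O(\eta),\tag{10}$$

$$\log(y_l^+/y_l)=c_2\eta\Big[h_l-y_l-c_4\sum_{l'\ne l}y_{l'}+O(\|\omega\|+\eta)\Big],\tag{11}$$

$$C^+-C=\tau c_3\eta^2\big[\nabla U(p)+By/\tau+O(\|\omega\|+\eta)\big].\tag{12}$$

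*Moreover, $\xi^+$ and both brackets are analytic in all variables, including at $\eta=0$ and $y_l=0$.*

**Proof.** As $\eta\to0$, $SQS/Z_c^2\to Q^0$ uniformly, so Lemma 1 applies. Exchanging $E_l^+$ and $E_l^-$ preserves $f$. Hence the new scale ratios, $p^+$ and $\alpha_l^+/\alpha_l$ are analytic in the old scale ratios, $p$, $\eta$ and the squares $\alpha_l^2$. By homogeneity we may normalize $x$ so that $\lambda=1$. Then $w_j=-x_j\nabla_jf(\hat x)$, and all scales equal $\sqrt\mu+O(\eta)$.

Write the partial derivatives of $f$ at $\hat x$ with respect to $X_j$ and $Y_j$ as $\hat Y_j+g_X$ and $\hat X_j+g_Y$. Subtracting the two equations for $w$ gives

$$(1-X_jY_j)(w_{X_j}-w_{Y_j})=-(X_jg_X-Y_jg_Y).\tag{13}$$

Since $\hat m_l-\hat Z_l=O(\eta)$, the right side is $O(\eta^2)$. Together with (7), this gives the asserted analyticity and (10), which defines $\xi^*$.

It remains to evaluate the brackets at $\omega=0$. There all scales have the same relative step up to $O(\eta^2)$. Write it, for the trial point $\hat x$, as $-(\theta+\delta\theta)$.

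Fix $l$ and drop it from the notation. Put $\pi\doteq m(\hat m-\eta(B^T\hat X)_l)$, $\tilde\psi\doteq\kappa m^2$ and $\tilde\chi\doteq\hat a/a$. Then $w_{E^\pm}=-(1\pm\alpha)(\pi\pm\tilde\psi\tilde\chi\alpha)$, and so

$$1-\frac{\hat m}m=(1+\alpha^2)\pi+2\tilde\psi\tilde\chi\alpha^2,\qquad\tilde\chi=\frac{1-2\pi}{1+(1+\alpha^2)\tilde\psi}.\tag{14}$$

At $\eta=0$ we have $(\pi,\tilde\psi,\tilde\chi)=(\theta,\psi,\chi)$. Let $g\doteq\theta+2\psi\chi$, $m^2=\mu(1+D)$ and $Z_l^2=\mu(1+D')$. Up to $O(\eta^2)$, the first equation in (14) and the definition of $\pi$ give

$$\pi-\theta=\delta\theta-g\alpha^2=\theta D-\mu\,\delta\theta-\eta\theta h_l .$$

This and the equation for $w_{Z_l}$ yield

$$D=\eta h_l-\frac g\theta\alpha^2+\frac{1+\mu}\theta\delta\theta,\qquad D'=-2\eta h_l+\frac{1+\mu}\theta\delta\theta.\tag{15}$$

To the same order, $w_{E^+}^2+w_{E^-}^2=2(\theta+\delta\theta)^2+2(\psi^2\chi^2-\theta^2)\alpha^2$. Thus $\|w\|=\beta$ gives

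$$\delta\theta=-\frac{\psi^2\chi^2-\theta^2}{n\theta}\sum_{l'}\alpha_{l'}^2 .$$

Now $|\alpha^+/\alpha|=(t-1-t\tilde\chi)/(1-t\theta-t\,\delta\theta)$. By (14) and (15), its logarithm is $t/((1-t\theta)(1+\psi))$ times

$$\psi\chi\,\eta h_l-\Big(2g-\psi\chi+\frac{\psi\chi g}\theta\Big)\alpha^2+\Big(3+\psi+\frac{\psi\chi(1+\mu)}\theta\Big)\delta\theta+O(\eta^2).$$

Since $\psi\chi>\theta$, this equals $\psi\chi\eta h_l-b_1\alpha_l^2-b_2\sum_{l'}\alpha_{l'}^2+O(\eta^2)$ with $b_1,b_2>0$. Taking $c_0\doteq\psi\chi/(b_1+b_2)$ proves (11).

Finally, by (9),

$$X_jg_X-Y_jg_Y=\theta p_j\Big[\sum_lB_{jl}\big(3\eta^2h_l-\eta(D_l-D'_l)\big)+\tau c_1\eta^2\nabla_jU(p)\Big]+O(\eta^3).$$

By (15), $D_l-D_l'=3\eta h_l-gc_0\eta y_l/\theta$, so the terms in $h_l$ cancel. With $c_1\doteq gc_0/\theta$, (13) gives (12). ■

Thus $-\log y_l$ acts as register $l$ and is drained at rate $h_l$. The vector $p$ will stay near $e_q$ while rule $q$ is executed.

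## 5 Simulation of the Program

We choose the parameters in the order $L,\varepsilon,\tau,\eta,B$, the first four rational. Fix a rational $\bar p>0$ with $\bar p^2\ge12/(1-\beta)^5$, and put $P\doteq\sum_{j\in V}p_j$. We measure *slow time* so that one iteration lasts $\tau c_3\eta^2$. Apart from the error term in (12), the speed of $C_j$ in slow time is $\varepsilon p_j-\varepsilon C_j^3$ plus

$$L(P-1)+\phi_j\quad(j\in V),\qquad\tfrac12-p_{\rm stop}-p_*\quad(j=*),\tag{16}$$

where

$$\phi_j\doteq\tfrac18[j\text{ is a link}]+100\sum_{k}p_k+(By)_j/\tau-[j=\text{stop}]\,p_* .$$

The sum is over the $k\in V\setminus\{j\}$ not adjacent to $j$, and $[\cdot]$ is an indicator.

Consider a link $i=(q,l)$ and $q'\doteq\mathrm{next}(q,l)$. Suppose $B=\bar B$, $\tau=1$ and $y=y_le_l$ with $0\le y_l\le2$. Then the following hold, with $k$ ranging over $V$.

- **(a)** At $p=e_q$, $\phi_k-\phi_q\ge\frac18$ for $k\ne q,i$. On the segment $[e_q,e_i]$, $\phi_q-\phi_i\ge\frac18$ if $y_l\ge\frac12$.
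- **(b)** At $p=e_i$, $\phi_k-\phi_i\ge\frac18$ for $k\neq i,q'$ if $y_l\ge\frac12$. On $[e_i,e_{q'}]$, $\phi_i-\phi_{q'}\ge\frac18$.
- **(c)** At $p=e_{q'}$, $\phi_k-\phi_{q'}\ge\frac18$ for $k\ne q'$. If $y=0$, this holds for every rule in place of $q'$.

Indeed, for nonadjacent $k$ the term 100 dominates, since $\bar B$ has entries in $[-32,1]$. A link $k\ne i$ adjacent to $q$ belongs to a register other than $l$, by (8), so $\bar B_{kl}=1=\bar B_{ql}$. On $[e_q,e_i]$ we have $\phi_q-\phi_i=y_l/2-1/8$. The remaining cases follow from $\bar B_{q'l}<0<\bar B_{kl}$ for links $k$.

By continuity there are $\delta\in(0,\frac1{100})$ and $W_0$ such that (a)–(c) hold with $\frac1{10}$ in place of $\frac18$ under these relaxations:

- the coordinates of $p$ that were zero are at most $1/W_0$;
- $|P-1|$, $|\tau-1|$, $\|B-\bar B\|$ and the other $y_{l'}$ are at most $\delta$;
- the condition $y_l\ge\frac12$ is replaced by $y_l\ge h_l-\delta$.

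We take $W_0\ge10^3|V_*|$. We say that $p$ is *at $j$ to level $W$* if $C_k\ge W$ for all $k\in V_*\setminus\{j\}$. For $W\ge W_0$ this implies $C_j\le2$ and $|h_l-\bar B_{jl}|\le\frac12$; when $|\bar B_{jl}|\le1$, the last bound improves to $\frac1{10}$.

Next we set up an invariant region. On the set $|P-1|\le\delta$, $p_*\le\bar p$, $0\le y\le2\cdot\mathbf 1$, the $\phi_j$ are bounded independently of $L$. Choose $L$ so large that $-\sum_{j\in V}p_j^2(L(P-1)+\phi_j)$ has the sign of $1-P$, and magnitude at least 1, when $|P-1|=\delta$. Let $K_1$ bound the absolute values of (16) on this set. Define

$$\Phi(W)\doteq W+4+20(K_1+1)(W_0+W),\qquad W_1\doteq\Phi(W_0+3),\qquad W_2\doteq\Phi(W_1).$$

We take $\varepsilon$ small, in particular $\varepsilon(W_2+1)^3+\varepsilon(\bar p+2)<\frac1{100}$. Let $\mathcal D$ be the compact set

$$|P-1|\le\delta,\quad p_*\le\bar p,\quad\varepsilon C_j^3\le K_1+2\ \ \forall j,\quad0\le y\le2\cdot\mathbf 1,\quad\|\omega\|\le K_0\eta .$$

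Since $(p,y)$ changes by $O(\eta)$ per iteration, (10) preserves the last bound if the constant $K_0$ is large. For small $\varepsilon$ and then small $\eta$, (11) and (12) point inward near the bounds on $P$ and $C_j$ and near $y_l=2$. Here we use $h_l<3/2$ and the fact that the $\varepsilon$-terms contribute $O(\varepsilon^{2/3})$ to the speed of $P$. Hence an orbit can leave $\mathcal D$ only through $p_*>\bar p$.

We will repeatedly use the following observation. Let $W_0+3\le W\le W_2$. Suppose that $C_k\ge W$ initially, and that $C_j\le2$ and $\phi_k-\phi_j\ge\frac1{10}$ during some period. Then $C_k-C_j$ increases whenever $C_k\le W$, so

$$C_k>W-3\quad\text{throughout the period.}\tag{17}$$

By (16), the same conclusion holds for $k=*$ while $C_{\rm stop}\ge W_0$. The invariance of $\mathcal D$ and (17) also hold for the limiting flow

$$dC/ds=\nabla U(p).\tag{18}$$

**Lemma 4** *Let $q\ne$ stop be a rule and let $\varepsilon$ be small. Then (18) has an exponentially stable equilibrium $p^q$ that uniformly attracts all $p$ in $\mathcal D$ that are at $q$ to level $W_0+3$. It satisfies $C_k>W_2+1$ for $k\neq q$, and $p^q\to e_q$ as $\varepsilon\to0$.*

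**Proof.** By (c) and (17), such trajectories remain in the compact set of points at $q$ to level $W_0$. Since $dU/ds=-\sum_jp_j^2(\nabla_jU)^2$, they approach the critical points of $U$ in that set.

At such a critical point, (c) and (16) force $\varepsilon C_k^3\ge\frac1{20}$ for all $k\ne q$. On the convex set where these inequalities hold, $\nabla^2U$ is the sum of two matrices. One is fixed and has $(q,q)$ entry $L$. The other is nonnegative and diagonal, with entries of order at least $\varepsilon^{-1/3}$ for $k\ne q$. So $\nabla^2U\succ0$ there for small $\varepsilon$. The critical point is therefore unique and exponentially stable, and compactness makes the attraction uniform. The last two claims follow from $\varepsilon C_k^3\ge\frac1{20}$ and $\nabla_qU=0$. ■

In the norm $\|z\|_q\doteq\|(z_j/p^q_j)_j\|$, the flow (18), written in $p$, contracts on a small closed ball about $p^q$. We take this ball inside $\mathcal D$ and at $q$ to level $W_2+1$. Let $\mathcal N_q$ be the set of $(\omega,p)$ with $p$ in the ball and $\|\omega\|\le K_0\eta$. For small $\eta$, it is invariant as long as $y\le\eta\mathbf 1$.

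The next lemma shows that an empty register moves the control to the correct rule.

**Lemma 5** *For each small $\eta$ there is $K_2$ with the following property. Suppose $(\omega,p)\in\mathcal N_q$, $q$ drains $l$, $\eta<y_l\le2\eta$, and $y_{l'}\le\eta e^{-K_2}$ for $l'\ne l$. Let $q'\doteq\mathrm{next}(q,l)$. If $q'\ne$ stop, then within $K_2$ iterations $(\omega,p)\in\mathcal N_{q'}$ and $y\le\eta\mathbf 1$. If $q'=$ stop, then $p_*$ eventually exceeds $\bar p$.*

**Proof.** All slow times below are bounded independently of $\eta$, and this determines $K_2$. Each $\log y_{l'}$ changes by at most 1 per iteration, so $y_{l'}\le\eta$ throughout for $l'\ne l$.

By (11), $y_l$ comes within $\delta$ of $h_l$ after $O(\eta^{-1}\log\eta^{-1})$ iterations, which is slow time $o(1)$. Since $h_l$ changes by only $O(\eta^2)$ per iteration, $y_l$ then stays within $\delta$ of $h_l$ as long as $h_l\ge\frac14$. At this moment $p$ is still at $q$ to level $W_2$.

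Let $i\doteq(q,l)$. By (a), $C_i-C_q$ decreases with speed at least $\frac1{20}$ as long as $C_q\le W_1$ and all other $C_k$ are at least $W_0$. Until $C_i$ falls to $W_0$, (a) and (17) keep the other $C_k$ above $W_2-3$. After that, $C_q$ reaches $W_1$ within slow time $20(W_0+W_1)$. During this time the other $C_k$, once below $W_2$, fall with speed at most $K_1+1$. Since $W_2=\Phi(W_1)$, they stay above $W_1$. Thus $p$ arrives at $i$ to level $W_1$, and $h_l\ge\frac14$ has held throughout.

Repeat the argument using (b), with $i,q',W_1,W_0+3$ in place of $q,i,W_2,W_1$. The lower bound on $y_l$ is now needed only until $C_{q'}$ falls to $W_0$, and until then $h_l\ge\frac14$. So $p$ arrives at $q'$ to level $W_0+3$.

From then on, (c) and (17) keep $C_k\ge W_0$ for all $k\in V\setminus\{q'\}$. This remains true for $q'=$ stop when $p_*$ grows, because $p_*$ only lowers $\phi_{\rm stop}$. Hence $h_l\le-\frac12$, and $y_l$ falls below $\eta$ in slow time $o(1)$.

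If $q'\ne$ stop, then by (12) the orbit follows (18) on bounded slow time intervals, with an error that tends to zero with $\eta$. By Lemma 4 it enters $\mathcal N_{q'}$. If $q'=$ stop, then (16) shows that $C_*$ decreases with speed at least $\frac14$ until $p_*>\bar p$. ■

An error in the register speeds would accumulate over a long execution. We therefore choose $B$ to make them exact.

Consider the iteration on $\mathcal N_q$ with $y=0$. By Lemma 3, $p^+$ has Lipschitz constant at most $1-c'\eta^2$ in $p$, for some $c'>0$, and $O(\eta^2)$ in $\omega$. Also, $\omega^+$ has Lipschitz constant $O(\eta)$ in $p$ and $\varrho+O(\eta)$ in $\omega$. So the iteration is a contraction in the norm $\|\delta p\|_q+\eta^{3/2}\|\delta\omega\|$. Its fixed point $z^q$ depends continuously on $B$ and is within $O(\eta)$ of $(0,p^q)$.

**Lemma 6** *The parameters can be chosen, with $B$ real algebraic, so that $Q$ is nondegenerate and, for every rule $q\ne$ stop and every $l$,*

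$$y_l^+/y_l=(1+c_2\eta)^{-v_{ql}}\quad\text{at }(\omega,p)=z^q,\ y=0.\tag{19}$$

**Proof.** The Hessian of $\mathcal U$ in $(X,Y)$ is a fixed matrix plus $\varepsilon I$. Choose $\varepsilon$ so that it is nondegenerate.

We vary only the rows of $B$ that belong to rules other than stop. Since $p^q\to e_q$, the linear equations $B^Tp^q=-v_q$ have a unique solution $B^\varepsilon$, and it is within $\delta/2$ of $\bar B$ for small $\varepsilon$. By (11), the equations (19) read $B^Tp^q=-v_q+O(\eta)$, with a remainder that is continuous in $B$. Brouwer's theorem gives a solution $B=B^\varepsilon+O(\eta)$. The solutions in a box about $B^\varepsilon$ of rational radius $O(\eta)$ form a nonempty semialgebraic set defined over the real algebraic numbers. So one of them is algebraic.

Write $Q=Q^0+\eta Q^1+\eta^2Q^2$ as in (9). For an index set $I$, let $J\subseteq I$ consist of the variables $X_j,Y_j$ whose partner is not in $I$, and let $I'\doteq I\setminus J$. Then $Q^0_{I'I'}$ is nonsingular, $Q^0_{JI}=0$ and $Q^1_{JJ}=0$. The Schur complement of $Q_{I'I'}$ in $Q_{II}$ is therefore

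$$\eta^2\big(\tau c_1(\nabla^2\mathcal U)_{JJ}+F_I(B^\varepsilon)\big)+O(\eta^3),$$

where $F_I$ and $B^\varepsilon$ do not depend on $\tau$. Since $(\nabla^2\mathcal U)_{JJ}$ is nonsingular, the matrix in parentheses is singular for only finitely many $\tau$. Choose $\tau$ within $\delta$ of 1 to avoid these values for every $I$, and then take $\eta$ small. ■

The QP is now fixed, and constants may depend on all of its parameters. We say that an iterate *encodes* $(q,R)$ if:

- $(\omega,p)\in\mathcal N_q$;
- the empty register $l$ of $R$ is filled by $q$, and $\eta e^{-K_2}\le y_l\le\eta$;
- $R_{l'}=-\log y_{l'}$ for the other three registers.

**Lemma 7** *There is a constant $K$ with the following property. Suppose an iterate encodes $(q,R)$, and the execution of $q$ from $R$ is $K$-large and leads to $(q',R')$. If $q'\ne$ stop, then a later iterate encodes $(q',R'')$, where $R''$ has the same empty register as $R'$ and $\|R''-R'\|\le K$. If $q'=$ stop, then $p_*$ eventually exceeds $\bar p$.*

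**Proof.** Let $r,\bar r$ be as in the definition of $K$-large. The constants in $O(\cdot)$ below do not depend on $K$ or $R$. Count iterations from the given one. Let $k_1$ be the first index at which some $y_l>\eta$, or some register with $v_{ql}=0$ has $y_l>e^{-r/2}$.

Up to $k_1$ the orbit stays in $\mathcal N_q$. By (11), $y_l$ decreases geometrically for filled registers and increases geometrically for drained ones. Hence $k_1=O(\bar r)$ and

$$\sum_{k<k_1}\|y^k\|=O(1+\bar re^{-r/2})=O(1).$$

Let $\Delta_k$ be the distance from $(\omega^k,p^k)$ to $z^q$ in the contraction norm. Then $\Delta_{k+1}\le\zeta\Delta_k+O(\|y^k\|)$ for some $\zeta<1$, so $\sum_{k<k_1}\Delta_k=O(1)$. Since $\log(y_l^+/y_l)$ is Lipschitz in the state, (19) gives

$$-\log y_l^k=R_l+k\log(1+c_2\eta)\,v_{ql}+O(1)\qquad(k\le k_1).$$

For $K$ large, the only register that can end this period is therefore the one that is empty in $R'$. Moreover, $-\log y_l^{k_1}=R_l'+O(1)$ for every $l$. Lemma 5 now applies. If $q'\ne$ stop, the switch changes each $\log y_l$ by at most $K_2$. ■

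## 6 Uncomputability of the Limit

When the machine halts, the orbit leaves the region covered by Lemma 3. The next lemma uses only (5) and (6), so it allows arbitrary behavior of the remaining variables.

**Lemma 8** *Suppose the orbit starts in $\mathcal D$ with $\|x^0\|$ sufficiently small, and $p_*$ eventually exceeds $\bar p$. Then $f(x^k)<0$ for some $k$.*

**Proof.** Write $X,Y,Z$ for $X_*,Y_*,Z_*$. Put $\gamma\doteq\tau c_1\eta^2\le1$ and $b\doteq1-\beta$. The three partial derivatives at $\hat x$ are

$$\hat Y+g_X,\qquad\hat X+\gamma\varepsilon\hat Y,\qquad\hat Z+\gamma\hat X/2,$$

where $g_X\doteq\gamma(\hat Z/2-\hat X_{\rm stop}-(1-\varepsilon)\hat X)$. In particular, $Y$ and $Z$ always decrease.

Suppose $f(x^k)\ge0$ for all $k$. By (6), $\lambda_k\le2f(x^0)/\beta^2$ and $\lambda_k\to0$. By (5), $\gamma(1-\varepsilon)s_X^2\le\lambda_k$. For small $\|x^0\|$ this gives $s_X<1/(2+2t)$ at every iteration. By induction $X<\frac12$ always. Thus $s_X=X$ and $X\to0$.

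We claim that, from the first iterate with $p_*>\bar p$ onward,

$$X/Y\ge\bar p^2,\qquad XY\ge b^3Z^2/3.\tag{20}$$

This holds at that iterate, where $XY/Z^2$ is close to 1. Assume (20) at some iterate. Then $X\ge2Z/b$, so $\hat Z\le\hat X/2$ and $g_X\le-\gamma bX/2$. Applying the matrix inequality in (5) to $e_X-e_Y$ shows that $\lambda>XY$. As in (13),

$$(\lambda-XY)(w_X-w_Y)=-Xg_X+\gamma\varepsilon Y\hat Y,\qquad\text{so}\qquad w_X-w_Y\ge\frac{\gamma bX^2}{2\lambda}.\tag{21}$$

Hence $X/Y$ increases. Also $w_X\ge-XY/\lambda$, $w_Y\ge-3XY/\lambda$ and $w_Z\le-bZ^2/\lambda$. If $3XY\le bZ^2$, then $XY/Z^2$ does not decrease. Otherwise (6) shows that its next value is at least $b^3/3$. This proves (20).

Since $X\to0$ and $X^+/X\ge\max\{b,\ 1-tXY/\lambda\}$, the sum of $XY/\lambda$ over all iterations diverges. So does the sum of $X^2/\lambda$, and (21) gives $X/Y\to\infty$. But then $\hat Y+g_X\le Y-\gamma bX/2<0$ eventually, so $X$ increases from then on. This contradicts $X\to0$. ■

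**Theorem 1** *Let $\beta\in(0,1)$ and $\bar t\ge2$ be rational. There exist a dimension $n$ depending only on $\bar t$, a nondegenerate symmetric $Q\in\Re^{n\times n}$ with real algebraic entries, and open sets $G_0,G_1,\ldots\subset(0,1)^n$ with the following properties. A rational point of $G_\nu$ can be computed from $\nu$. If the AS algorithm (2)–(4) is applied to (1) with $c=0$, $u=\mathbf 1$ and $x^0\in G_\nu$, then:*

*(i) if $\mathcal M$ does not halt from $(\nu,0)$, every iterate is uniquely determined, $x^k\to0$ and $f(x^k)\downarrow0$;*

*(ii) if $\mathcal M$ halts from $(\nu,0)$, then, however ties are broken, $x^k$ converges to a point $x^\infty$ with $\|x^\infty\|_\infty=1$ and $f(x^\infty)\le-1$.*

**Proof.** Take $f$ from (9) and Lemma 6, $K$ from Lemma 7, and $A$ from Lemma 2. Let $q_0$ be the first rule. Consider the points $x$, small enough for Lemma 8, that encode $(q_0,R)$ for a starting position $R$ allowed in Lemma 2. Let $G_\nu$ be the interior of this set.

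To obtain a rational point of $G_\nu$, fix rational values of $p$, $\alpha_3$ and the scales once and for all. This is possible because $\xi^*(p,y)$ varies by less than $K_0\eta$ over $y\le\eta\mathbf 1$ when $K_0$ is large. Then choose $\alpha_0,\alpha_1,\alpha_2$ as suitable powers of $\frac12$.

By Lemma 1, every coordinate shrinks by a factor close to $1-t\theta$ while the orbit is in $\mathcal D$. In particular $x\le\frac12\mathbf 1$ persists. If $\mathcal M$ does not halt, Lemmas 2 and 7 show that the orbit never leaves $\mathcal D$, and (i) follows. If $\mathcal M$ halts, Lemmas 2, 7 and 8 show that $f(x^k)<0$ for some $k$. By (T2), $x^k$ then converges to a nonzero KKT point.

Since $Q$ is nondegenerate, the relative interior of each face contains at most one KKT point. Let $x\neq0$ be a KKT point with support $J$. Then $Q_{JJ}x_J$ is nonzero and nonpositive, and it vanishes in each coordinate with $x_j<1$. Hence $\|x\|_\infty=1$ and $f(x)<0$. Multiplying $Q$ by a large integer leaves the iterates unchanged and makes these finitely many values at most $-1$. ■

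**Corollary 1** *For the QP of Theorem 1, no algorithm can perform any of the following tasks for all rational interior starting points $x^0$:*

*(a) decide whether $x^k\to0$;*

*(b) approximate $x^\infty$ or $f^\infty$ to within $1/3$;*

*(c) output an index $k$ with $f(x^k)\le f^\infty+\frac12$;*

*(d) output an index $\bar k$ and a rational $\rho<1$ for which (T1) holds.*

**Proof.** By Theorem 1, (a) or (b) would decide whether $\mathcal M$ halts.

Given an index $k$ as in (c), compute the iterates exactly up to $k$. This is possible because each step is semialgebraic and the data are algebraic. If a tie occurs, then $\mathcal M$ halts. Otherwise $\mathcal M$ halts if and only if $f(x^k)<0$.

Finally, $f$ is bounded on the cube by a known constant, so (d) would yield (c). ■

In particular, for the ratio $\rho$ obtained in [13], no computable function of the bit length of $x^0$ bounds $\bar k$. For a computable tie-breaking rule, task (a) is also no harder than the halting problem, since $x^\infty\ne0$ exactly when some $f(x^k)$ is negative.

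The construction allows perturbations of the starting point, but it relies on exact arithmetic and on the exact equations (19). We do not know whether $Q$ can be made rational. Nor do we know whether limits are computable for $\bar t=1$, where no positive eigenvalue $\kappa$ produces the multiplier $-1$ in (7).
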